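# SEPARATING FORECASTERS' PREFERENCES FROM THEIR INFORMATION AND THEIR MISTAKES

Claude

*Autonomous unpublished manuscript*

We ask what point forecasts and realizations reveal about a forecaster whose beliefs are unobserved. She has an unknown continuous loss function that vanishes only at correct forecasts. She also has a private signal with an unknown, stable, positive density, independent of public information given the outcome. If she is Bayesian and the public predictive distributions are dense, then her signal is identified up to Blackwell equivalence, and her loss function is identified exactly as well as it would be from observed beliefs. We then let her misperceive the likelihood and raise the prior to an unknown power. With sufficiently varied, finitely supported public distributions, the power is identified, and her forecasting rule and the law of her perceived likelihood are identified up to one common weighting of outcomes. When forecasts must lie in the support, this second result covers a class of losses on three or more outcomes that is generic for real outcomes and contains the convex losses. When forecasts are unrestricted, it holds among convex losses on an interval.

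## 1. INTRODUCTION

An econometrician sees a forecast that differs from the one that public information suggests. The forecaster may weigh errors differently, she may know more, or she may reason incorrectly. Can a record of forecasts and realizations tell these explanations apart when neither the loss function nor the private information has a known form?

Lieli and Stinchcombe (2013), henceforth LS, study the first explanation in isolation. They assume that the econometrician observes the forecaster's beliefs, and show that a generic continuous loss function is then recoverable up to scale, provided that beliefs vary enough and forecasts lie in their supports. Lieli, Stinchcombe, and Grolmusz (2019) examine further the role of restrictions on the forecasts. With private information, LS obtain bounds for binary outcomes and leave the general problem open. It is this problem that arises with survey data, where beliefs are unobserved and where asymmetric loss competes with irrationality as an account of forecast bias (Elliott, Komunjer, and Timmermann, 2008).

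We solve the problem under one substantive restriction: given the outcome, the distribution of the private signal does not depend on the date or on public information. Apart from having a positive density that is continuous in the outcome, the signal is arbitrary. Example 3.2 shows that some restriction of this kind is needed.

Theorem 1 concerns Bayesian forecasters facing a dense sequence of public predictive distributions. Two such forecasters generate the same data if and only if their signals are Blackwell equivalent and their loss functions would give the same forecasts at every belief. Private information therefore does not enlarge the identified set of loss functions, and it is itself recoverable. The theorem covers every continuous loss that vanishes exactly at correct forecasts, on any compact metric outcome space, with or without the support restriction.

Theorem 2 drops rationality. The forecaster may replace the true likelihood by any positive function of the signal and the outcome that is continuous in the outcome. She may also give too much or too little weight to the prior. One confound is then unavoidable: always exaggerating the likelihood of an outcome has the same effect as caring more about errors at that outcome. We show that this is the only additional confound. The theorem needs finitely supported public distributions. It applies to a large class of losses under the support restriction, and among convex losses without it. In these settings, a forecaster with an informative signal who overreacts, underreacts, or neglects base rates in the manner of Grether (1980) cannot be imitated by any Bayesian.

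The moment methods of Elliott, Komunjer, and Timmermann (2005) and Schmidt, Katzfuss, and Gneiting (2021) tolerate private information, but they work with parametric families and do not recover that information. The idea of using variation in the prior to separate expertise from preferences goes back to signal detection theory (Green and Swets, 1966). Hansen and McMahon (2013) develop it for a parametric binary model, and it resembles the use of a special regressor (Lewbel, 2000). Chan, Gentzkow, and Yu (2022) separate skill from preferences in binary diagnosis. Rambachan (2024) gives tests and bounds for prediction mistakes when preferences and information are unknown. Lu (2016, 2019) identifies private information, and state-dependent utility, from choices over rich menus of acts, the latter by using two information treatments. Doval, Eilat, Liu, and Zhou (2025) characterize the action frequencies that some signal can rationalize for a given utility. We are not aware of an earlier nonparametric result that jointly identifies loss and private information from point forecasts and realizations, with or without Bayesian updating.

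Section 2 sets out the model. Section 3 treats Bayesian forecasters, Section 4 allows for mistakes, and Section 5 concludes. The main proofs are in the Appendixes.

## 2. THE FORECASTING ENVIRONMENT

### 2.1. Information and Forecaster Behavior

The outcome $Y_{t+1}$ takes values in a compact metric space $D$ with at least two points. Write $\Delta(F)$ for the probability measures on a compact $F\subset D$, with the weak topology. Compact sets carry the Hausdorff metric. Let $p_t\in\Delta(D)$ be the distribution of $Y_{t+1}$ given the public information at date $t$. The forecaster also sees a private signal $s_t$ in a standard Borel space.

**Assumption 1.** Given $Y_{t+1}=y$ and the public information, $s_t$ has density $\lambda(\cdot,y)$ with respect to a $\sigma$-finite measure $\mu$. The function $\lambda$ is strictly positive and continuous in $y$, and depends neither on $t$ nor on the public information.

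A **forecaster** is a list $(\ell,\lambda,\kappa,\gamma)$. Here $\ell$ is her loss function, $\kappa(s,y)>0$ is her perceived likelihood, measurable in $s$ and continuous in $y$, and $\gamma>0$ is her weight on the prior. Her belief is

$$q_t(dy)\;\propto\;\kappa(s_t,y)\,p_t^{\gamma}(dy).\tag{1}$$

We use $\gamma\ne1$ only when $p_t$ has finite support, and then $p_t^\gamma$ gives mass $p_t(y)^\gamma$ to $y$.¹ The forecaster is **Bayesian** if $\gamma=1$ and $\kappa=\lambda$. She reports

$$f_t\in Br(q_t\mid F_t,\ell):=\arg\min_{a\in F_t}\int\ell(a,y)\,q_t(dy).$$

Ties may be broken in any way that uses only her information and independent randomization. In the **restricted environment**, which is that of LS, $F_t=\operatorname{supp}p_t=\operatorname{supp}q_t$. In the **unrestricted environment**, $F_t=D$.

**Assumption 2.** For each $t$, the econometrician knows the joint distribution $Q_t$ of $(f_t,Y_{t+1})$ given the public information.²

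Only likelihood ratios matter in (1). We therefore fix $y_0\in D$ and put
$$[\kappa]=\kappa(s,\cdot)/\kappa(s,y_0),$$
a random continuous function on $D$. Its **law given $y$** is its distribution when $s$ has density $\lambda(\cdot,y)$. Two signals are **Blackwell equivalent** if $[\lambda]$ and $[\lambda']$ have the same law given every $y$. Such signals are equally useful in every decision problem (Blackwell, 1953; Torgersen, 1991).

### 2.2. The Loss Functions

Every loss function below is continuous and nonnegative on $D\times D$, with $\ell(a,y)=0$ if and only if $a=y$. This is the class $\mathscr C_{nbcc}$ of LS. For continuous $w>0$, write $(w\ell)(a,y)=w(y)\ell(a,y)$.

A pair $(q,F)$ is **admissible** if $F$ is compact and $q\in\Delta(F)$, with $F=D$ in the unrestricted environment.

**DEFINITION 2.1.** *Loss functions $\ell$ and $m$ are **forecast equivalent**, written $\ell\sim m$, if $Br(q\mid F,\ell)=Br(q\mid F,m)$ for all admissible pairs.*

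Forecast equivalent losses cannot be distinguished even when beliefs are observed. The equivalence class is thus the most that one can hope to identify. For example, all Bregman losses on an interval are equivalent in the unrestricted environment (Gneiting, 2011).

For $a\ne b$, let $c_{ab}$ be the distribution on $\{a,b\}$ under which the forecasts $a$ and $b$ have the same expected loss. A third forecast **ties with** $(a,b)$ if it also has that expected loss under $c_{ab}$. The class $\mathscr G$ of LS consists of the losses with no such ties within some dense subset of $D$. For $D\subset\mathbb R$, they prove that $\mathscr G$ is generic. We use a larger class.

**DEFINITION 2.2.** *A loss $\ell$ is **regular** if there is a dense $D'\subset D$ with the following property: whenever $F\subset D'$ is finite and $Br(q\mid F,\ell)=\{a,b\}$, $a\neq b$, for some $q\in\Delta(F)$, no other point of $F$ ties with $(a,b)$. It is **graded** if $\ell(a,y)\ne\ell(b,y)$ for some distinct $a,b,y$.*

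Every member of $\mathscr G$ is regular. So is every loss on an interval that is convex in the forecast, including the quantile losses that $\mathscr G$ excludes. Indeed, if $a<b$ are the only best responses in $F$, then no point of $F$ lies between them, and points outside $[a,b]$ are strictly worse under $c_{ab}$. When $D$ is infinite, continuity at an accumulation point makes every loss graded.

## 3. IDENTIFICATION OF BAYESIAN FORECASTERS

### 3.1. Definition and Examples

**DEFINITION 3.1.** *Two forecasters are **observationally equivalent** under $\{p_t\}$ if, for some tie-breaking rules, they generate the same $Q_t$ for all $t$. The sequence $\{p_t\}$ is **dense** if every finitely supported $p$ is the limit of a subsequence, along which $\operatorname{supp}p_t\to\operatorname{supp}p$ in the restricted environment.*

This is the kind of variation required by LS. In the unrestricted environment on an interval, all the $p_t$ may have smooth positive densities.

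**Example 3.1.** Let $D=\{0,1\}$. A Bayesian forecasts 1 when her posterior probability of 1 exceeds a cutoff $c$. Let $\pi(p)$ be the probability of this forecast when the public probability of 1 is $p$. From such data LS (Sect. 4.2) derive an interval for $c$.

Put $o=p/(1-p)$, $C=c/(1-c)$, and $\Lambda=\lambda(s,1)/\lambda(s,0)$. Under Assumption 1, for almost every $p$,
$$(1+o)(\pi(p)-p)=P(o\Lambda>C\mid Y=0)-o\,P(o\Lambda<C\mid Y=1).$$
Integrating against $o^{\beta-2}\,do$, with $0<\beta<1$, gives
$$\int_0^1\frac{\pi(p)-p}{p^{2-\beta}(1-p)^{1+\beta}}\,dp=E[\Lambda^{1-\beta}\mid Y=0]\;C^{\beta-1}\Big(\frac1{1-\beta}-\frac C\beta\Big).$$
The signal enters only through a positive factor. The cutoff is the unique $\beta$ at which the left side vanishes.

**Example 3.2.** Suppose instead that the signal may depend on $p_t$. Take cutoffs $c<c'$ and a small $\epsilon>0$. Let the signal be uninformative when $p_t(1)\notin[c,c']$, and otherwise let it move the posterior to $c-\epsilon$ or $c'+\epsilon$. The two cutoffs always give the same forecast. If $c'-c$ is small, this signal is uniformly close to uninformative. Thus weakness of private information is no substitute for its stability.

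### 3.2. Recovering Preferences and Information

**THEOREM 1.** *Let Assumptions 1 and 2 hold and let $\{p_t\}$ be dense. In either environment, Bayesian forecasters with losses $\ell,m$ and signals $\lambda,\lambda'$ are observationally equivalent if and only if*

*(i) $\lambda$ and $\lambda'$ are Blackwell equivalent, and*

*(ii) $\ell\sim m$.*

*In the restricted environment, if $\ell\in\mathscr G$, then (ii) means that $m=r\ell$ for a constant $r>0$.*

The proof, in Appendix B, begins with a revealed preference comparison like that of Caplin and Dean (2015). If the data agree, then the second signal is at least as valuable as the first under $\ell$, and the first is at least as valuable as the second under $m$. These inequalities involve different losses, so they do not directly conflict.

We make them conflict by integrating over priors. As in Example 3.1, the integral factors into a term that depends only on the loss and a term that depends only on the signal. The latter is the Hellinger transform, which is known to determine a finite experiment (Torgersen, 1991). With three or more outcomes the integral diverges, and the contributions of smaller sets of outcomes must first be subtracted. The key fact, Lemma A.2, is that for suitable weights the remaining loss term has the same sign for $\ell$ and $m$.

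## 4. IDENTIFICATION WHEN THE FORECASTER MAY NOT BE BAYESIAN

### 4.1. The Identified Set

A forecaster who makes mistakes does not attain the value of her information, so the preceding argument is unavailable. We use a different argument and a stronger form of variation.

**DEFINITION 4.1.** *The sequence $\{p_t\}$ is **finely dense** if each $p_t$ has finite support and every finitely supported $p$ is the limit of a subsequence whose terms have as many atoms as $p$.*

**THEOREM 2.** *Let Assumptions 1 and 2 hold and let $\{p_t\}$ be finely dense. Consider forecasters $(\ell,\lambda,\kappa,\gamma)$ and $(m,\lambda',\kappa',\gamma')$, and suppose that either*

*(a) the environment is restricted and $\ell$ is regular and graded; or*

*(b) the environment is unrestricted, $D$ is an interval, and $\ell$ and $m$ are convex in the forecast.*

*Then they are observationally equivalent if and only if there is a continuous $w>0$ such that*

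*(i) $\gamma=\gamma'$,*

*(ii) $m\sim w\ell$, and*

*(iii) $[\kappa]$ and $[w\kappa']$ have the same law given every $y$.*

*In case (a), if $\ell\in\mathscr G$, one can take $m=w\ell$.*

Case (a) places no further restriction on the rival loss $m$. Part (iii) says that the information the forecaster uses, and the way she interprets it, are recovered up to the fixed weighting $w$.

The proof is in Appendix C. In log odds, the observed forecast probabilities are the indicators of the best response regions convolved with an unknown distribution. The same distribution blurs every region, so it can be eliminated by cross-multiplying transforms, a device from blind deconvolution (Xu, Liu, Tong, and Kailath, 1995). On three outcomes, we continue the resulting identity analytically to its first pole. The location of the pole gives $\gamma$, and its residue gives the shape of a best response region. No moment conditions on the signal are needed.

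### 4.2. Irrationality or Asymmetric Loss?

Let $P_y$ be the law of $[\kappa]$ given $y$. Call a signal informative if its distribution depends on $y$.

**PROPOSITION 4.1.** *Under the conditions of Theorem 2, a forecaster is observationally equivalent to some Bayesian (with convex loss in case (b)) if and only if $\gamma=1$ and there is a continuous $w>0$ with*
$$\frac{dP_y}{dP_{y_0}}(k)=\frac{k(y)}{w(y)}\quad\text{for every }y.\tag{2}$$
*In particular, if the signal is informative and $\kappa=\lambda^\eta$ with $\eta>0$, this happens if and only if $\gamma=\eta=1$.*

**Proof.** For a Bayesian, the derivative in (2) equals $k(y)$. Necessity therefore follows from Theorem 2, with $w(y_0)=1$. For sufficiency, take the Bayesian whose signal is $k$, whose density with respect to $P_{y_0}$ is $k(y)/w(y)$, and whose loss is $w\ell$.

If $\kappa=\lambda^\eta$, the derivative is $k(y)^{1/\eta}$. For $\eta\ne1$, (2) makes each $k(y)$ almost surely constant, so the signal is uninformative. ∎

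**Example 4.1.** Gradedness cannot be dropped. If $\ell(a,y)=v(y)$ for all $a\ne y$, the forecast maximizes $v(y)\kappa(s,y)p(y)^\gamma$. Replacing $(v,\kappa,\gamma)$ by $(v^\eta,\kappa^\eta,\eta\gamma)$ changes nothing. Every binary loss has this form. Hence, in this model, identifying base-rate neglect requires at least three outcomes.

## 5. CONCLUSION

When a Bayesian forecaster's private signal is stable and public information varies enough, her preferences can be recovered as well as if her beliefs were observed, and her information can be recovered too. Under the further conditions of Theorem 2, her mistakes can be separated from both, except for a fixed weighting of outcomes.

These are population results, and they require a great deal of variation in public information. We have not studied estimation. Nor have we settled the non-Bayesian problem for irregular losses in the restricted environment, or beyond convex losses on an interval in the unrestricted one.

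## NOTES

1. Chambers, Masatlioglu, and Raymond (2023) show that, on three or more states, weighted powers are the only positive continuous distortions of probabilities that commute with conditioning. Noise in perception can be included in (1) as a component of $s_t$.

2. If public information is summarized by $Z_t$ and $(Z_t,f_t,Y_{t+1})$ is stationary and ergodic, then one infinite sample path almost surely determines every $Q_t$.

## APPENDIX A: Auxiliary Results

Products and powers of vectors are taken coordinatewise, and best responses are extended to unnormalized beliefs. By the theorem of the maximum, $(q,F)\mapsto Br(q\mid F,\ell)$ has a closed graph. We twice use **boundary uniqueness**: an analytic function on a strip that extends continuously by zero to a segment of the boundary vanishes identically. This follows from Schwarz reflection.

**LEMMA A.1.** *If $\ell$ and $m$ have a common best response at a dense set of admissible pairs, then $\ell\sim m$.*

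**Proof.** By compactness and closed graphs, they have one at every admissible pair. If $a\in Br(q\mid F,\ell)$, then $a$ is the only $\ell$-best response to $q+\epsilon\delta_a$, so it is also an $m$-best response there. Let $\epsilon\downarrow0$, and then interchange $\ell$ and $m$. ∎

Fix a compact $F$ and a finite $S\subset F$, labeled $\{1,\dots,n\}$, with $n\ge2$. For $q\in\mathbb R_+^S$ and $B\subset S$, let $q_B$ agree with $q$ on $B$ and vanish elsewhere. For a loss $k$, define
$$H_k(q)=\min_{a\in F}\sum_{y\in S}k(a,y)q_y,\qquad \tilde H_k(q)=\sum_{B\subset S}(-1)^{n-|B|}H_k(q_B),$$
and put $G_k(\theta)=\tilde H_k(1,e^{\theta_2},\dots,e^{\theta_n})$ for $\theta\in\mathbb R^{n-1}$. Since $H_k$ is Lipschitz, pairing $B$ with $B\cup\{y\}$ gives
$$|\tilde H_k(q)|\le C\min_y q_y.\tag{A.1}$$
Let $\mathcal B=\{\beta\in\mathbb R^{n-1}_{++}:\sum_y\beta_y<1\}$. By (A.1), $G_k(\theta)e^{-\langle\beta,\theta\rangle}$ decays exponentially in $|\theta|$, locally uniformly in $\beta\in\mathcal B$. Hence
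$$M_k(\beta)=\int G_k(\theta)e^{-\langle\beta,\theta\rangle}\,d\theta$$
is finite and continuous on $\mathcal B$.

**LEMMA A.2.** *For every loss $k$, we have $(-1)^nM_k(\epsilon,\dots,\epsilon)>0$ for all sufficiently small $\epsilon>0$.*

**Proof.** A change of variables gives
$$\epsilon^{n-1}M_k(\epsilon,\dots,\epsilon)=\int G_k(\zeta/\epsilon)\,e^{-\sum_y\zeta_y}\,d\zeta.$$
For $\epsilon\le1/n$, the integrand is dominated by the integrable function $C\exp\{n\min(0,\zeta_2,\dots,\zeta_n)-\sum_y\zeta_y\}$. By (A.1), it tends to zero if some $\zeta_y<0$.

Suppose that the $\zeta_y$ are positive and distinct, and put $q=(1,e^{\zeta/\epsilon})$. Then
$$G_k(\zeta/\epsilon)=\sum_{B\subset S\setminus\{1\}}(-1)^{n-1-|B|}\big[H_k(q_{B\cup\{1\}})-H_k(q_B)\big].$$
The bracket is zero for $B=\varnothing$. Otherwise it lies between $k(a,1)$ and $k(a',1)$, where $a$ and $a'$ are best responses to $q_{B\cup\{1\}}$ and $q_B$. After normalization, both beliefs converge to $\delta_b$, where $b$ maximizes $\zeta_y$ over $B$. So the bracket tends to $k(b,1)$.

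Now group the sets $B$ according to $b$. The signs cancel unless $b$ is the index $b_*$ with the smallest $\zeta_y$. Thus $G_k(\zeta/\epsilon)\to(-1)^nk(b_*,1)$. Since $k(b_*,1)>0$, dominated convergence proves the claim. ∎

**LEMMA A.3.** *Let $T(q)\in Br(q\mid F,k)$ be a measurable, scale-invariant selection, and let $K,K'$ be random vectors in $\mathbb R^S_{++}$. If $T(pK)$ and $T(pK')$ have the same law for almost every $p\in\mathbb R^S_{++}$, then $K/K_1$ and $K'/K'_1$ have the same law.*

**Proof.** Normalize $K_1=K_1'=1$. The number $k(T(q),1)$ is a supergradient of $H_k$ in its first coordinate. Therefore
$$E\big[H_k(pK)-H_k((pK)_{S\setminus\{1\}})\big]=\int_0^{p_1}E\,k\big(T((u,p_2,\dots,p_n)K),1\big)\,du.$$
The left side is continuous on $\mathbb R_+^S$ by dominated convergence. The hypothesis thus implies that, for every $p\in\mathbb R^S_+$, it is unchanged when $K'$ replaces $K$. Taking alternating sums gives $E\tilde H_k(pK)=E\tilde H_k(pK')$. In other words, $G_k*\nu=0$, where $\nu$ is the difference between the laws of $(-\log K_y)_{y\ge2}$ and $(-\log K'_y)_{y\ge2}$.

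We use the following fact (Rudin, 1991, Thm. 9.3): if $G\in L^\infty$, $g\in L^1$, and $G*g=0$, then the support of the distribution $\hat G$ lies in the zero set of $\hat g$. Suppose that $\nu\ne0$. Taking $g$ to be $\nu$ convolved with a Gaussian, we find that $\hat G_k$ vanishes on an open ball.

Let $\psi$ be a Schwartz function with $\hat\psi$ supported in the concentric ball of half the radius, and fix $\beta\in\mathcal B$. By (A.1), the function
$$z\mapsto\int G_k(\theta)\,\overline{\psi(\theta)}\,e^{-z\langle\beta,\theta\rangle}\,d\theta$$
is analytic on $0<\operatorname{Re}z<1$ and continuous on the closed strip. It vanishes for small imaginary $z$, so by boundary uniqueness it vanishes at $z=1$. The Fourier transform of $G_ke^{-\langle\beta,\cdot\rangle}$ therefore vanishes on a ball. That transform is real analytic, because the function decays exponentially. Hence $G_k=0$, contrary to Lemma A.2. ∎

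## APPENDIX B: Proof of Theorem 1

If (i) and (ii) hold, the forecasters generate the same data when they use the same measurable selection of best responses. We prove the converse.

**Step 1: Three inequalities.** Let
$$W_{k,\lambda}(p,F)=\int\min_{a\in F}\int k(a,y)\lambda(s,y)\,p(dy)\,\mu(ds).$$
This is the least expected $k$-loss attainable by a rule $s\mapsto d(s)\in F$, randomized or not.

By Scheffé's lemma, $y\mapsto\lambda(\cdot,y)$ is continuous into $L^1(\mu)$. The functions $y\mapsto\int k(d(s),y)\lambda(s,y)\mu(ds)$ are therefore equicontinuous as $d$ varies, so $W_{k,\lambda}$ is continuous in $p$. Uniform continuity of $k$ makes it continuous in $F$, uniformly in $p$.

At $(p_t,F_t)$ we have $\int\ell\,dQ_t=W_{\ell,\lambda}$ and $\int m\,dQ_t=W_{m,\lambda'}$. Moreover, $Q_t$ is attainable with either signal. Hence
$$W_{\ell,\lambda'}\le W_{\ell,\lambda},\qquad W_{m,\lambda}\le W_{m,\lambda'},\qquad W_{\ell+m,\lambda}\le W_{\ell,\lambda}+W_{m,\lambda'}.\tag{B.1}$$
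Fix a finite $S\subset D$. Let $F=S$ in the restricted environment and $F=D$ in the unrestricted one. By denseness, continuity, and homogeneity, (B.1) holds at $(p,F)$ for every $p\in\mathbb R^S_+$. For such $p$, we have $W_{k,\lambda}(p,F)=\int H_k(p\lambda)\,d\mu$, where $\lambda$ stands for $(\lambda(s,y))_{y\in S}$.

**Step 2: The signals.** We show by induction on $n=|S|$ that
$$\int g(\lambda)\,d\mu=\int g(\lambda')\,d\mu'\tag{B.2}$$
for every nonnegative Borel function $g$ on $\mathbb R^S_{++}$ that is homogeneous of degree one. This is trivial for $n=1$.

Suppose that it holds for all proper subsets of $S$. Then the terms of $\tilde H_k$ with $B\ne S$ have equal integrals under the two signals, and so
$$W_{k,\lambda}(p,F)-W_{k,\lambda'}(p,F)=\int\tilde H_k(p\lambda)\,d\mu-\int\tilde H_k(p\lambda')\,d\mu'.$$
Put $p=(1,e^\theta)$ and integrate against $e^{-\langle\beta,\theta\rangle}d\theta$. After translating $\theta$ for each $s$, the right side becomes $M_k(\beta)[A(\beta)-A'(\beta)]$, where
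$$A(\beta)=\int\lambda(s,1)\prod_{y\ge2}\Big(\frac{\lambda(s,y)}{\lambda(s,1)}\Big)^{\beta_y}\mu(ds)$$
and $A'$ is defined from $\lambda'$. Fubini's theorem applies by (A.1) and because $A,A'\le1$ by Hölder's inequality. The first two inequalities in (B.1) now give
$$M_\ell(\beta)[A(\beta)-A'(\beta)]\ \ge\ 0\ \ge\ M_m(\beta)[A(\beta)-A'(\beta)].$$
By Lemma A.2 and continuity, $M_\ell$ and $M_m$ have the same strict sign on a nonempty open set. There $A=A'$.

These functions are the Laplace transforms of the two vectors of log likelihood ratios given outcome 1. Since they agree on an open set, the vectors have the same law. This is (B.2).

Finally, let $S$ contain $y$ and $y_0$, and take $g(v)=v_y\phi(v/v_{y_0})$ with $\phi\geq0$ arbitrary. Then (B.2) shows that $[\lambda]$ and $[\lambda']$ have the same finite-dimensional distributions given $y$. This proves (i).

**Step 3: The losses.** We now know that $W_{m,\lambda'}=W_{m,\lambda}$. The last inequality in (B.1) therefore reads
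$$\int(H_{\ell+m}-H_\ell-H_m)(p\lambda)\,d\mu\le0.$$
The function $H_{\ell+m}-H_\ell-H_m$ is continuous and nonnegative. Integrating over $p$ shows that it vanishes identically. Thus any minimizer of expected $(\ell+m)$-loss is a common best response. Since $S$ was arbitrary, Lemma A.1 gives (ii). The assertion about $\mathscr G$ follows from Lemma C.2. ∎

## APPENDIX C: Proof of Theorem 2

We begin with three outcomes. Let $\Theta$ be $\mathbb R^3$ modulo constant vectors.

**LEMMA C.1.** *Let $k,k'$ be losses on $\{1,2,3\}$, and let $\gamma,\gamma'>0$. For $\theta\in\Theta$, let $u_a(\theta)$ indicate that $a$ is a $k$-best response to $e^{\gamma\theta}$, and define $u'_a$ from $(k',\gamma')$. Suppose that random elements $X,X'$ of $\Theta$ satisfy*
$$E\,u_a(\theta+X)=E\,u'_a(\theta+X')\quad\text{for all $a$ and almost every }\theta.\tag{C.1}$$
*Then there is a unique $\tau\in\Theta$ with $u'_a=u_a(\cdot+\tau)$ for all $a$, and $X'+\tau$ has the law of $X$. If $k$ is graded, then $\gamma=\gamma'$.*

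**Proof.** Once $\tau$ is found, the assertion about laws follows from Lemma A.3. For uniqueness, suppose that $\tau\neq0$ is a common period of the $u_a$. One of $\pm\tau$ has a unique largest coordinate $b$. Repeated translation then shows that $b$ is the only best response everywhere, which is false.

If neither loss is graded, each forecast maximizes $\theta_a$ plus a constant depending on $a$, so $\tau$ exists. Assume from now on that at least one loss is graded.

**Step 1: Labeling the outcomes.** Call $j$ *exposed* if it is not a best response to any belief with $q_j=0$. Call it *sloped* if the two wrong forecasts have different losses at outcome $j$.

If 2 is not exposed for $k$, then for some $q_1,q_3>0$,
$$k(2,1)q_1+k(2,3)q_3\le\min\{k(1,3)q_3,\ k(3,1)q_1\}.$$
Thus $k(2,1)<k(3,1)$ and $k(2,3)<k(1,3)$, so 1 and 3 are sloped. They are also exposed, since otherwise the same argument would reverse one of these inequalities.

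Each loss therefore has at most one unexposed outcome. If either loss has one, then one of the remaining two outcomes is exposed for both losses and sloped for that loss. If neither has one, gradedness supplies a sloped outcome. In all cases we may label the outcomes so that 3 is exposed for both losses and sloped for at least one.

**Step 2: Integrable differences.** Use coordinates $\theta=(x/2,-x/2,h)$. Let $\nabla_j\phi=\phi(\cdot+e_j)-\phi$, where $e_j$ is the $j$th unit vector. Put
$$g_a=\nabla_3u_a,\qquad v_a=\nabla_1\nabla_2g_a.$$
When one coordinate of $\theta$ exceeds both others by a large enough constant, that outcome is the only best response. Hence $g_a$ and $v_a$ vanish beyond a fixed distance from the three rays $\{-re_j:r\ge0\}$. On their supports, $|x|\le2\max(h,0)+C$, and the sections with $h$ fixed have bounded length.

Near the point $-re_j$, the probability of $j$ is $O(e^{-\gamma r})$ and the ratio of the other two probabilities stays in a compact subset of $(0,\infty)$. None of the linear forms $\sum_y[k(a,y)-k(b,y)]q_y$, $a\neq b$, vanishes identically on $\{q_j=0\}$. Setting $q_j=0$ therefore changes $u_a$ only on a set whose cross-section at distance $r$ along the ray has length $O(e^{-\gamma r})$. The function obtained by setting $q_j=0$ is annihilated by $\nabla_j$.

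It follows that $v_a\in L^1$. It also follows that $\int|g_a(x,h)|\,dx$ is bounded, and is $O(e^{\gamma h})$ as $h\to-\infty$. Thus
$$\Phi_a(\xi,z)=\iint g_a(x,h)\,e^{i\xi x-zh}\,dx\,dh$$
is analytic in $z$ on $0<\operatorname{Re}z<\gamma$, and real analytic in $\xi$ by the bound on $|x|$. The same transform of $v_a$ equals
$$(e^{-i\xi-z/2}-1)(e^{i\xi-z/2}-1)\,\Phi_a(\xi,z)$$
on this strip, and is continuous up to $\operatorname{Re}z=0$. Define the primed objects in the same way.

**Step 3: Eliminating $X$ and $X'$.** Apply $\nabla_1\nabla_2\nabla_3$ to (C.1) and take Fourier transforms. We get $\hat v_a\chi=\hat v'_a\chi'$, where $\chi,\chi'$ are characteristic functions. They are nonzero near the origin, so $\hat v_a\hat v'_3=\hat v_3\hat v'_a$ there.

For each small $\xi$, boundary uniqueness extends this identity to $0<\operatorname{Re}z<\min(\gamma,\gamma')$. Cancel the nonzero factors and use analyticity in $\xi$. On that strip, for all real $\xi$,
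$$\Phi_a\Phi'_3=\Phi_3\Phi'_a.\tag{C.2}$$

**Step 4: The first pole.** Raising $q_3$ favors the forecast 3, and 3 is exposed. So $u_3=1\{h\ge\rho(x)\}$, where $\rho$ is continuous and $\rho(x)-|x|/2$ is bounded. Hence
$$\Phi_3(\xi,z)=\frac{e^z-1}{z}\int e^{i\xi x-z\rho(x)}\,dx.\tag{C.3}$$
This is analytic on all of $\operatorname{Re}z>0$, and it is positive when $\xi=0$ and $z>0$.

For all sufficiently negative $h$, the forecast 3 is not optimal. There $u_1=1$ exactly when
$$k(2,1)e^{\gamma x/2}-k(1,2)e^{-\gamma x/2}\ \ge\ [k(1,3)-k(2,3)]\,e^{\gamma h}.$$
Equivalently, $x\ge x_*(h)$, where
$$x_*(h)=c+\sigma e^{\gamma h}+O(e^{2\gamma h}),$$
and $\sigma\ne0$ if and only if 3 is sloped for $k$. For such $h$,
$$\int g_1(x,h)e^{i\xi x}dx=\int_{x_*(h+1)}^{x_*(h)}e^{i\xi x}dx=-\sigma(e^\gamma-1)e^{i\xi c}e^{\gamma h}+O(e^{2\gamma h}).$$
Therefore
$$\lim_{z\uparrow\gamma}\,(\gamma-z)\Phi_1(\xi,z)=-\sigma(e^\gamma-1)e^{i\xi c}.\tag{C.4}$$
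If $\sigma=0$, then $x_*$ is constant and $\Phi_1$ is analytic on all of $\operatorname{Re}z>0$.

By Step 1 and symmetry, we may assume that $\sigma\ne0$ and that either $\sigma'=0$ or $\gamma\le\gamma'$. Then (C.2) with $a=1$ holds for $0<z<\gamma$. At $\xi=0$, its left side is unbounded as $z\uparrow\gamma$. So $\Phi'_1$ is unbounded there too, which forces $\sigma'\ne0$ and $\gamma'=\gamma$.

**Step 5: The residue.** Multiply (C.2), with $a=1$, by $\gamma-z$ and let $z\uparrow\gamma$. By (C.3) and (C.4),
$$\sigma e^{i\xi c}\int e^{i\xi x-\gamma\rho'(x)}dx=\sigma'e^{i\xi c'}\int e^{i\xi x-\gamma\rho(x)}dx,$$
where $\rho'$ is the boundary for $k'$. Fourier uniqueness gives $\sigma e^{-\gamma\rho'(x-c)}=\sigma'e^{-\gamma\rho(x-c')}$. The two boundaries are thus translates, and $u'_3=u_3(\cdot+\tau)$ for some $\tau$.

Translation by $\tau$ multiplies a transform by an exponential factor. Since $\Phi_3$ is analytic and not identically zero, (C.2) shows that every $\Phi'_a$ is $\Phi_a$ times this same factor. Hence $g'_a=g_a(\cdot+\tau)$ almost everywhere.

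So $u'_a-u_a(\cdot+\tau)$ is almost everywhere 1-periodic in $h$. For each $x$ it vanishes for large $h$, and therefore it is zero almost everywhere. Best response regions are the closures of their interiors, so it is zero everywhere. ∎

The next lemma passes from triples to larger sets. It uses the proportionality of loss differences along shared indifference boundaries, as in Green and Osband (1991) and Morris and Ui (2004). Its last assertion is essentially Theorem 1(ii) of LS.

**LEMMA C.2.** *Let $\ell$ be regular. Suppose that $m$ has the same distributions $c_{ab}$, and that $Br(q\mid S,m)=Br(q\mid S,\ell)$ whenever $|S|=3$ and $q\in\Delta(S)$. Then $\ell\sim m$ in the restricted environment. If $\ell\in\mathscr G$, then $m=r\ell$ for some $r>0$.*

**Proof.** Write $\ell_a=\ell(a,\cdot)$ and $r_{ab}=m(b,a)/\ell(b,a)$. Equality of the $c_{ab}$ gives $r_{ab}=r_{ba}$. We first show that, if $y$ does not tie with $(a,b)$, then
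$$m_b-m_a=r_{ab}(\ell_b-\ell_a)\quad\text{on }\{a,b,y\}.\tag{C.5}$$
Whenever two forecasts are the only best responses at some belief on a triple, they remain so on a segment of beliefs. Their $m$-difference vanishes on this segment, so it is proportional to their $\ell$-difference. If $y$ is worse than $a$ and $b$ under $c_{ab}$, this gives (C.5).

If $y$ is better, then the best response along the edge from $\delta_a$ to $\delta_b$ passes from $a$ to $y$ to $b$. The same observation gives
$$m_b-m_a=r_{ay}(\ell_y-\ell_a)+r_{yb}(\ell_b-\ell_y).$$
Integrating against $c_{ab}$ shows that $r_{ay}=r_{yb}$, and (C.5) follows.

Now let $F\subset D'$ be finite. No three of the vectors $\ell_a|_F$, $a\in F$, are collinear, since $\ell_y$ vanishes at $y$ and the others are positive there. Three-way indifference therefore occurs only on a set of codimension two.

Take an interior $q\in\Delta(F)$ at which no two forecasts are indifferent. Let $a$ be its $\ell$-best response and let $b\ne a$. Join $q$ to a belief near $\delta_b$ by a segment that avoids three-way indifference. Along it the best response passes through $a=a_0,\dots,a_j=b$, with exactly two best responses at each switch.

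The expectation of $\ell_{a_{i+1}}-\ell_{a_i}$ is affine on the segment, zero at the switch, and positive just before it. It is therefore positive at $q$. By regularity and (C.5), the same is true of $m_{a_{i+1}}-m_{a_i}$. Summing over $i$ shows that $a$ is better than $b$ under $m$. Thus $a$ is a common best response, and Lemma A.1 applies.

If $\ell\in\mathscr G$, then (C.5) holds on every triple of a dense set. Summing it around a triple and using noncollinearity gives $r_{ab}=r_{by}=r_{ya}$. So $r_{ab}$ is constant, and $m=r\ell$ by continuity. ∎

**Proof of Theorem 2.** Replacing $(m,\kappa')$ by $(m/w,w\kappa')$ leaves forecasts unchanged. Sufficiency follows from this and the use of a common selection of best responses. We prove necessity.

**Step 1: Limits of the data.** Fix a finite $S$. Put $F=S$ in case (a) and $F=D$ in case (b).

For almost every $q\in\mathbb R^S_{++}$, the best responses $T(q)$ under $\ell$ and $T'(q)$ under $m$ are unique. In case (a), ties lie on finitely many hyperplanes. In case (b), all best responses have the same loss vector wherever $H_\ell$ is differentiable. Two distinct best responses would then make $\ell(\cdot,y)$ constant on an interval, which is impossible for a convex function with a unique minimizer. The same applies to $m$.

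By Fubini's theorem, for almost every $p$ the best response to $p^\gamma\kappa$ is almost surely unique, and likewise for the second forecaster. Approximate such a $p$ by $p_t$ with $|S|$ atoms, and let $y_t$ be the atom converging to a given $y\in S$. By closed graphs and Scheffé's lemma, the law of $f_t$ given $Y_{t+1}=y_t$ converges to the law of $T(p^\gamma\kappa)$ given $y$. Hence, for every $y\in S$ and almost every $p$,
$$T(p^\gamma\kappa)\ \text{ and }\ T'(p^{\gamma'}\kappa')\ \text{ have the same law given }y.\tag{C.6}$$

**Step 2: Triples.** Let $|S|=3$, $X=\gamma^{-1}\log\kappa|_S$, and $X'=\gamma'^{-1}\log\kappa'|_S$. In case (a), (C.6) is the hypothesis of Lemma C.1 for the restrictions of $\ell$ and $m$. At least one restriction of $\ell$ is graded.

In case (b), write $S=\{y_1,y_2,y_3\}$ and choose thresholds with $y_1<d_1<y_2<d_2<y_3$. Let $\partial\ell$ be the right derivative in the forecast. For $d\neq y$, $\partial\ell(d,y)$ has the sign of $d-y$. Consider three actions with loss vectors
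$$0,\qquad \partial\ell(d_1,\cdot),\qquad \partial\ell(d_1,\cdot)+\partial\ell(d_2,\cdot).$$
After subtracting the minimum at each outcome, these define a graded loss on $S$. Since $\partial\ell(d_1,\cdot)\le\partial\ell(d_2,\cdot)$, its best response is almost everywhere the index of the interval, cut out by $d_1$ and $d_2$, that contains $T(q)$. The same construction applies to $m$, so (C.6) again gives (C.1).

In both cases, Lemma C.1 yields $\gamma=\gamma'$. It also yields weights $w_S=e^{\gamma\tau}$ such that $\kappa|_S$ and $w_S\kappa'|_S$ have the same law up to scale, given any $y\in S$. The weights do not depend on $y$, by the uniqueness of $\tau$.

**Step 3: A single weighting.** For $x,y\in S$, the number $\log(w_S(x)/w_S(y))$ is the shift that carries the law of $\log(\kappa'(s,x)/\kappa'(s,y))$ given $y$ to the corresponding law for $\kappa$. It therefore depends neither on the third point of $S$ nor on the thresholds.

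Let $w(x)$ be this ratio for $y=y_0$, and put $w(y_0)=1$. The triples containing $y_0$ show that $w$ is proportional to $w_S$ on every $S$. The laws of $\log[\kappa](x)$ and $\log[\kappa'](x)$ given $y_0$ are weakly continuous in $x$, so the shift $\log w(x)$ is continuous.

Replace $(m,\kappa')$ by $(m/w,w\kappa')$. We may now assume that $w=1$, so that $\tau=0$ on every triple.

**Step 4: The losses.** In case (a), the best response regions agree on all triples. They also agree on the boundary of the simplex, since each region is the closure of its interior. For a pair $\{a,b\}$, the two perceived log likelihood ratios have the same law, so (C.6) forces equal cutoffs. Lemma C.2 gives $\ell\sim m$, and proportionality when $\ell\in\mathscr G$.

In case (b), take $x<d<y$ and use Step 2 with $y_1=x$, $d_1=d$, and $y_3=y$. The region of the first action is $\{q:\sum_jq_j\,\partial\ell(d,y_j)\ge0\}$, and it equals the corresponding region for $m$. Hence
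$$\frac{\partial m(d,x)}{\partial\ell(d,x)}=\frac{\partial m(d,y)}{\partial\ell(d,y)}.$$
So $\partial m(d,\cdot)$ is a positive multiple of $\partial\ell(d,\cdot)$ on $D\setminus\{d\}$. For any finitely supported belief, the right derivatives of the two expected losses then have the same sign at all but finitely many points. These continuous convex functions have the same minimizers, and Lemma A.1 gives $\ell\sim m$.

**Step 5: The perceived likelihoods.** We now have $T=T'$ almost everywhere and $\gamma=\gamma'$. Apply Lemma A.3 to (C.6) on every finite $S$ containing $y$ and $y_0$. It shows that $[\kappa]$ and $[\kappa']$ have the same finite-dimensional distributions given $y$, and hence the same law. Undoing the replacement in Step 3 gives (i)–(iii). ∎
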